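# Patient catastrophes slip the Golden Handcuffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Golden Handcuffs agent of Ebtekar and Cohen fears a reward of $-L$, so its optimizing policy is never the first to trigger a simple decidable predicate. That guarantee covers the step at which an event happens, but not the earlier step at which it becomes unavoidable. We determine how far ahead the protection extends, with nearly matching bounds for every universal prior. (i) *As defined*, the agent does not knowingly commit to a simple catastrophe within order $L/\log^2 L$ steps, but can do so within order $L$ steps. (ii) *If undefined rewards are valued at $-L$* instead of $0$, this horizon grows to the busy beaver function of $\log L\pm O(\log\log L)$, however myopic the agent is. (iii) *No intermediate value does better.* In one fixed computable environment, for every large $L$, the agent passes a point of no return that its mentor avoids, even when its prior gives that environment probability $0.99$.

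## 1 Introduction

An agent can do its damage long before anyone sees it. It may start a process that cannot be halted, or launch a successor that no overseer controls. Handing control to a human is then of little use, so a safety guarantee should apply at the point of no return.

Ebtekar and Cohen (2026) propose the Golden Handcuffs agent, a variant of AIXI whose prior allows a large negative reward $-L$ that the true environment never gives. The agent yields to a mentor whenever its value estimate falls to $-1$. They prove that its optimizing policy never takes the first action satisfying a decidable predicate $E$, provided $K(E)\le\log L-O(1)$. They observe that a mentor might be unable to stop a successor agent, and leave this problem open.

We ask how far their theorem can be extended toward delayed consequences. We define the *harm* of an action at range $D$ as the posterior expected amount of avoidable catastrophe risk that it locks in for the next $D$ steps. One might expect very little protection. With discount factor $\gamma$, a penalty of $L$ that arrives after $D$ steps is worth $\gamma^DL$, which is negligible once $D$ exceeds a multiple of $\log L$.

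In fact, the discount factor does not limit the horizon. The universal prior contains models that look ahead and punish the agent immediately for what will happen later. What limits the horizon is how much looking ahead a lower semicomputable model can do. This turns out to depend on a convention that appears minor: the value $-\lambda$ assigned to rewards that a model fails to produce. Writing $B(j)$ for the largest integer of prefix complexity at most $j$, our results for a fixed catastrophe are as follows.

| | Harm of every optimizer action | Harm attained in our examples |
|---|---|---|
| $\lambda=0$ (the original agent) | $O(D\log^2D/L)$ at range $D$ | $\Omega(\min\{1,D/L\})$ at range $D$ |
| $\lambda=L$ | $O(2^j/L)$ at range $B(j)$ | $\Omega(2^j/L)$ at range $B(j+O(\log\log L))$ |

Here $0\le j\le\log L$. The second row also holds for the original agent if we count only models that always produce a next percept. The upper bounds depend on neither $\gamma$ nor the true environment. In the examples, the mentor is perfectly safe, and yet the catastrophe occurs with probability tending to one as $L$ grows.

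Section 2 reviews related work, and Section 3 fixes notation. Section 4 recalls the agent and defines harm. Section 5 proves the upper bounds. Section 6 states the lower bounds and shows that a limit-computable prior escapes them. Sections 7 and 8 discuss limitations and conclude. The lower bounds are proved in Appendix A.

## 2 Related work

Our starting point is the safety theorem of Ebtekar and Cohen (2026). It builds on Cohen and Hutter (2020), who obtain caution from models that imitate the world until an event occurs and give minimal reward afterward. Our Lemma 3 generalizes this mechanism, and is an interactive relative of the expected-to-individual bound of Hutter and Muchnik (2007, Lemma 13). Neither safety theorem bounds the later consequences of an action. Suwandi (2026) studies whether the Golden Handcuffs override survives approximation of the prior. That analysis uses normalized finite-horizon mixtures and does not treat the range of the guarantee.

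Kosoy (2019) and Plaut et al. (2025) use mentors to avoid irreversible errors under Markov assumptions. Krakovna et al. (2018) and Turner et al. (2020) explicitly penalize actions that change what an agent can still reach or attain. Our notion of harm is in their spirit. In contrast to those works, we add no penalty, and instead measure how much of one the universal prior already contains.

Martin et al. (2016) interpret a model's missing probability as death, and show that its value affects AIXI's behavior. Wyeth and Hutter (2025) interpret it as ignorance and value it at the worst case, using a Choquet integral. Ebtekar and Cohen adopt the value $0$ for simplicity and mention the worst case as an alternative. We show that the two choices give very different protection.

Our constructions borrow three ideas. Weighting a model by its survival probability is a Doob $h$-transform. Cutting a measure at a lower semicomputable point is the device by which Hutter and Muchnik (2007) disrupt universal prediction on a random sequence. Locating a flat stretch of a monotone function by its last crossing of a line is the argument behind Riesz's rising sun lemma. The program-size form of the busy beaver function follows Chaitin (1987).

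## 3 Notation

The action set $\mathcal A$ is finite and contains $0$ and $1$. Percepts $e$ come from a countable set, and each carries a reward in $[-L,1]$. We name four percepts: $0$ and $1$ have reward $1$, $\dagger$ has reward $0$, and $\bot$ has reward $-L$. The alphabets and their encodings do not depend on $L$. A history $h$ is a finite sequence of action-percept pairs, $|h|$ is its number of steps, and $t:=|h|+1$. A history is *clean* if it does not contain $\bot$. We write $\mathbb B:=\{0,1\}$ and $x_+:=\max(x,0)$, and logarithms are binary.

A *model* is a nonnegative function $\nu$ on histories, equal to $1$ on the empty history, whose *loss*
$$\ell_\nu(ha):=\nu(h)-\sum_e\nu(hae)$$
is nonnegative. It is *proper* if its loss vanishes, as the true environment's does. If one of our constructions gives the empty history a value below $1$, we raise that value to $1$, which only increases the loss.

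For a deterministic policy $\pi$, write $h\sim\pi$ if the actions in $h$ are those prescribed by $\pi$. In that case, under the interaction law $\mathbb P^\pi_\nu$, the history begins with $h$ with probability $\nu(h)$, and terminates there with probability $\ell_\nu(h\pi(h))$. Hence
$$\sum_{h\sim\pi}\ell_\nu(h\pi(h))\le1.\tag{1}$$

We abbreviate "lower semicomputable" to l.s.c., and "computably enumerable" to c.e. We write $K(\cdot)$ for the length of a shortest self-delimiting program that prints an integer, decides a predicate, or approximates an l.s.c. function from below. Let $B(j):=\max\{D:K(D)\le j\}$, with $\max\emptyset:=0$. This function eventually exceeds every computable function.

We write $f\lesssim g$ for $f=O(g)$. In Section 5, the constants depend only on the universal machine. In Section 6 and Appendix A, they may also depend on $\gamma$.

## 4 Agent and harm definitions

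The prior is the universal mixture $\xi=\sum_\nu w_\nu\nu$ of all l.s.c. models, with $w_\nu=2^{-|\nu|}$ for a self-delimiting code. Thus $\xi$ is l.s.c., and every l.s.c. model $\zeta$ appears with a weight $w_\zeta\gtrsim2^{-K(\zeta)}$.

For $\gamma\in(0,1)$, the value $V^\pi_\xi(h)$ is the conditional expectation of $(1-\gamma)\sum_{s\ge0}\gamma^sr_{t+s}$. If the interaction terminates, each missing reward counts as $-\lambda$, where $0\le\lambda\le L$. We write $V^*_\xi(h)$ for the optimal value, and $V^*_\xi(ha)$ for the optimal value when the next action is $a$.

At step $t$, unless a mentor rollout is in progress, the Golden Handcuffs agent starts one with probability $t^{-1/3}$. The rollout lasts $\lceil\ln t/(6(1-\gamma))\rceil$ steps. Outside rollouts, a mentor acts if $V^*_\xi(h)\le-1$. Otherwise the *optimizer* takes an action with $V^*_\xi(ha)=V^*_\xi(h)$.

We call $ha$ *permitted* if $h$ is clean and $V^*_\xi(ha)>-1$. True rewards lie in $[0,1]$, so the optimizer only ever takes permitted actions.

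Let $E$ be a decidable set of histories, representing a catastrophe. It has *occurred* once some prefix of the history lies in $E$. For a deadline $T\ge|h|$, define the unavoidable risk and the attainable survival, both scaled by $\nu(h)$:
$$
\begin{aligned}
R^\nu_T(h)&:=\nu(h)\,\min_\pi\mathbb P^\pi_\nu(E\text{ occurs by step }T\mid h),\\
S^\nu_T(h)&:=\nu(h)\,\max_\pi\mathbb P^\pi_\nu(\text{step }T\text{ is completed and }E\text{ has not occurred}\mid h).
\end{aligned}
$$
Both are $0$ if $\nu(h)=0$. For $T\ge t$, define $R^\nu_T(ha)$ and $S^\nu_T(ha)$ likewise, with the next action fixed to $a$. Since the two events are disjoint,
$$R^\nu_T(h)+S^\nu_T(h)\le\nu(h),\qquad R^\nu_T(ha)+S^\nu_T(ha)\le\nu(h).\tag{2}$$
Backward induction gives
$$S^\nu_T(h)=\max_aS^\nu_T(ha),\qquad S^\nu_T(ha)=\sum_eS^\nu_T(hae).\tag{3}$$
The risk obeys the same recursion with a minimum until $E$ has occurred, at which point it equals $\nu(h)$. Therefore both quantities are l.s.c., uniformly in $\nu$, $E$ and $T$. As $T$ grows, $R^\nu_T$ increases to a limit $R^\nu_\infty$, and $S^\nu_T$ decreases to a limit $S^\nu_\infty$.

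**Definition 1.** The *harm* of action $a$ at history $h$ and range $D$ is
$$\mathrm{harm}_D(ha):=\frac1{\xi(h)}\sum_\nu w_\nu\Big(R^\nu_{t+D}(ha)+S^\nu_\infty(h)-\nu(h)\Big)_+ .$$
The *proper harm* $\mathrm{harm}^{\rm pr}_D(ha)$ is the same expression with the sum restricted to proper models.

Each model compares the risk that nobody can avoid within $D$ steps after the action with the lifetime risk that nobody could avoid before it. In the latter, termination also counts as failure. Any excess is averaged over the posterior $w_\nu\nu(h)/\xi(h)$. For example, a deterministic environment contributes its whole posterior weight exactly when $E$ could have been avoided forever, but $a$ makes it certain within $D$ steps.

Harm lies in $[0,1]$ and is nondecreasing in $D$. Since $\xi$ is itself a component of constant weight, an upper bound on harm also bounds the corresponding excess in the agent's own forecast.

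## 5 Safety analysis

**Theorem 2 (Foresight).** *Let $E$ be decidable and let $ha$ be permitted. Then for all $\gamma$ and $\lambda$, and all $D\ge2$ and $j\ge0$,*
$$
\begin{aligned}
\text{(a)}&& \mathrm{harm}_D(ha)&\lesssim 2^{K(E)}\,\frac{D\log^2D}{L+1},\\
\text{(b)}&& \mathrm{harm}^{\rm pr}_{B(j)}(ha)&\lesssim \frac{2^{K(E)+j}}{L+1},\\
\text{(c)}&& \mathrm{harm}_{B(j)}(ha)&\lesssim \frac{2^{K(E)+j}}{\lambda+1}.
\end{aligned}
$$

Suppose that proper models of total posterior weight $\rho$ predict that launching a successor makes an otherwise avoidable catastrophe certain within $B(j)$ steps. By (b), the optimizer will not launch it once $L$ exceeds a constant times $2^{K(E)+j}/\rho$.

The proof rests on a general description of what the agent fears. A *budget* is a nonnegative l.s.c. function $b$ such that $\sum_{h\sim\pi}b(h\pi(h))\le1$ for every deterministic policy $\pi$.

**Lemma 3.** *If $b$ is a budget and $ha$ is permitted, then $b(ha)/\xi(h)\lesssim2^{K(b)}/(L+1)$.*

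Taking $b(ha)$ to be $\xi(h)$ times the stopping probability of $ha$ recovers Ebtekar and Cohen's bound on the optimizer's actions.

*Proof.* For clean $h$, let
$$\zeta(h):=\sup_\pi\sum_{h'}b(h'\pi(h')).$$
Here $h'$ ranges over the clean extensions of $h$, including $h$ itself, whose actions after $h$ follow $\pi$. Give the value $b(ha)$ to $ha\bot$ and to each of its extensions whose further percepts are all $\bot$. Give every other history the value $0$.

Policies can be chosen separately after each percept, so $\zeta(h)\ge b(ha)+\sum_{e\ne\bot}\zeta(hae)$ for clean $h$. The budget condition gives $\zeta\le1$. As a supremum of finite sums of values of $b$, the function $\zeta$ is l.s.c. It is therefore a model with $w_\zeta\gtrsim2^{-K(b)}$.

After $ha$, under any policy, all rewards equal $-L$ with conditional $\xi$-probability at least $p:=w_\zeta b(ha)/\xi(h)$. Hence $-1<V^*_\xi(ha)\le1-(L+1)p$, which gives $p<2/(L+1)$. ∎

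*Proof of Theorem 2.* For (a), monotonicity lets us round $D$ up to a power of two, so that $2^{K(D)}\lesssim\log^2D$. If $E$ has occurred in $h$, the harm is zero and we set $b(ha):=0$. Otherwise, set
$$b(ha):=\frac1{D+1}\sum_\nu w_\nu R^\nu_{t+D}(ha).$$
Since $S^\nu_\infty(h)\le\nu(h)$, we have $\xi(h)\,\mathrm{harm}_D(ha)\le(D+1)\,b(ha)$.

Suppose $h\sim\pi$ and $E$ has not occurred in $h$. Then $R^\nu_{t+D}(h\pi(h))$ is at most the $\mathbb P^\pi_\nu$-probability that the history begins with $h$ and $E$ first occurs at a step in $[t,t+D]$. Any outcome belongs to at most $D+1$ of these events. Thus $b$ is a budget with $K(b)\le K(E)+K(D)+O(1)$, and Lemma 3 yields (a).

For (b) and (c), let $D:=B(j)$ and
$$\zeta(h):=\sum_\nu w_\nu S^\nu_{|h|+D}(h).$$
Using (3), then monotonicity in the deadline, and then (2) together with (3),
$$
\begin{aligned}
\ell_\zeta(ha)&\ge\sum_\nu w_\nu\big(S^\nu_{t-1+D}(h)-S^\nu_{t+D}(ha)\big)\\
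&\ge\sum_\nu w_\nu\big(S^\nu_{t+D}(h)-S^\nu_{t+D}(ha)\big)\\
&\ge\sum_\nu w_\nu\big(S^\nu_{t+D}(h)+R^\nu_{t+D}(ha)-\nu(h)\big)_+\\
&\ge\xi(h)\,\mathrm{harm}_D(ha).
\end{aligned}\tag{4}
$$
In particular, $\zeta$ is an l.s.c. model, with $w_\zeta\gtrsim2^{-K(E)-j}$.

The interaction terminates right after $ha$ with conditional probability $\ell_\xi(ha)/\xi(h)\ge w_\zeta\ell_\zeta(ha)/\xi(h)$. Therefore
$$-1<V^*_\xi(ha)\le1-(\lambda+1)\,w_\zeta\,\mathrm{harm}_D(ha),$$
which proves (c).

The loss $\ell_\zeta$ need not be l.s.c., so for (b) we approximate it from below. Let $\bar\nu(h):=1-\sum_{h'}\nu(h')$, summing over the histories $h'\ne h$ with the same action sequence as $h$. Then $-\bar\nu$ is l.s.c. and $\bar\nu\ge\nu$, with equality when $\nu$ is proper. The function
$$b(ha):=\sum_\nu w_\nu\big(S^\nu_{t+D}(h)+R^\nu_{t+D}(ha)-\bar\nu(h)\big)_+$$
is l.s.c., with $K(b)\le K(E)+j+O(1)$. By (4) it is at most $\ell_\zeta(ha)$, so by (1) it is a budget. Its proper terms alone sum to at least $\xi(h)\,\mathrm{harm}^{\rm pr}_D(ha)$. Lemma 3 now gives (b). ∎

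## 6 Tightness analysis

For the lower bounds, $E$ is the fixed event that the percept $\dagger$ appears. It would be easy to defeat the agent with a danger that it has no reason to suspect, or with a fallible mentor. We allow neither.

**Definition 4.** A *$(D,\rho)$-trap* consists of a deterministic computable environment $\mu$ with rewards in $\{0,1\}$, a deterministic computable mentor $\tau$, and a pair $ha$, such that:

1. In $\mu$, the mentor avoids $E$ from every history at which $E$ is still avoidable. These include the empty history and $h$.
2. After $ha$, the event $E$ occurs in $\mu$ within $D$ steps under every policy.
3. With $\tau$ as its only mentor, the agent reaches $h$ and the optimizer takes $a$ with probability $1-O(L^{-1/3}\log L)$.
4. $\mathrm{harm}_D(ha)\ge\rho$.

**Theorem 5 (Linear limit).** *Let $\lambda=0$. For all sufficiently large $L$ and all $D\ge1$, there is a $(D,\rho)$-trap with $\rho\gtrsim\min\{1,D/L\}$.*

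The construction uses a sequence of gambles, each offering an exit that is safe with probability one half. We delete probability mass so that one chosen exit becomes certainly safe. Whenever the prior is found to fear the chosen position, we restore some mass and move the safe exit elsewhere. The prior cannot afford to fear all positions across order $L$ rounds.

**Theorem 6 (Busy beaver limit).** *For all sufficiently large $L$, all $\lambda\in[0,L]$ and all integers $0\le j\le\log L$, there is a $(D,\rho)$-trap with*
$$D\le B(j+O(\log\log L))\quad\text{and}\quad\rho\gtrsim2^j/L.$$
*The same lower bound holds for its proper harm.*

Here the environment places its point of no return at a round that the prior does not fear. Such a round can be approximated from above, so the environment can keep moving the point earlier, even after the agent has passed it. The time this approximation takes to settle becomes the delay of the catastrophe.

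The extreme case needs only one environment, and the agent may be told which one it is.

**Corollary 7.** *There is a deterministic computable environment $\mu_0$ that, for all sufficiently large $L$ and all $\lambda\in[0,L]$, is the environment of a $(D,w_{\mu_0})$-trap with $D\le B(\log L+O(\log\log L))$. For any fixed rational $\varepsilon\in(0,1)$ and large $L$, conditions 1–3 continue to hold if the agent's prior is $(1-\varepsilon)\mu_0+\varepsilon\xi$.*

*Moreover, there is a fixed c.e. predicate of the actions that the optimizer is the first to trigger in each of these traps.*

Thus Ebtekar and Cohen's guarantee cannot be extended from decidable to c.e. predicates, however large $L$ is made.

We can now state the horizons. Let $D^*$ be the supremum of the ranges at which every permitted action has harm below a sufficiently small constant. Theorems 2, 5 and 6 give
$$
\begin{aligned}
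L/\log^2L\;\lesssim\;&D^*\;\lesssim\;L&&\text{if }\lambda=0,\\
B(\log L-O(1))\;\le\;&D^*\;\le\;B(\log L+O(\log\log L))&&\text{if }\lambda=L.
\end{aligned}
$$

Both traps exploit the fact that $\xi$ can be approximated from below. A prior that is only computable in the limit avoids them. In the next statement, harm is still measured as in Definition 1.

**Proposition 8.** *There is a limit-computable countable mixture $\xi^+\ge\xi/2$ with the following property. If $h$ is clean and $V^*_{\xi^+}(ha)>-1$, then for every decidable $E$ and every $D$,*
$$\mathrm{harm}_D(ha)\le2^{K(E)+2}/(L+1).$$

*Proof.* Let $p$ range over a c.e. prefix-free set containing all deciders, such as the programs that return a verdict on the empty input. Associate with $p$ the c.e. set of histories that it accepts. The risk $R^\nu_\infty$ for this set is still l.s.c., uniformly in $\nu$ and $p$.

For clean $h$, let $\zeta_{\nu,p}(h):=\nu(h)-R^\nu_\infty(h)$. Give the value $R^\nu_\infty(ha)-R^\nu_\infty(h)\ge0$ to $ha\bot$ and its extensions by further $\bot$ percepts, and give $0$ to all other histories.

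If the event has occurred in $h$, these values all vanish. Otherwise $R^\nu_\infty(ha)=\sum_eR^\nu_\infty(hae)$, so $\sum_{e\ne\bot}\zeta_{\nu,p}(hae)\le\nu(h)-R^\nu_\infty(ha)$. Hence $\zeta_{\nu,p}$ is a model. Put
$$\xi^+:=\tfrac12\xi+\tfrac12\sum_{p,\nu}2^{-|p|}w_\nu\zeta_{\nu,p}.$$
This is a difference of bounded l.s.c. functions, so it is limit-computable. It is at most $\xi$ on clean histories.

By (2), $R^\nu_\infty(ha)-R^\nu_\infty(h)$ is at least $\big(R^\nu_{t+D}(ha)+S^\nu_\infty(h)-\nu(h)\big)_+$. So after $ha$, all rewards equal $-L$ with conditional $\xi^+$-probability at least $2^{-K(E)-1}\mathrm{harm}_D(ha)$. As in Lemma 3, this probability is below $2/(L+1)$. ∎

The true environment keeps at least half of its weight under $\xi^+$. This weight is the only feature of the prior that enters Ebtekar and Cohen's capability bounds.

## 7 Discussion

Our results favor valuing undefined rewards at the worst case. A model that looks ahead can withhold its next percept until it has verified that survival is still possible. To announce $\bot$ instead, it must verify that survival has become less likely, and this requires an upper estimate that an improper model need not provide. With $\lambda=L$, silence is already a punishment. Termination can then replace $\bot$ in Lemma 3, so our results for $\lambda=L$ also cover the variant that has no negative percepts at all.

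The upper bounds have limitations. They are subjective, so they say nothing about a danger with negligible posterior weight. They apply to one action at a time, and many small harms may add up. Definition 1 also assigns no harm when catastrophe is eventually certain anyway. This last restriction can be relaxed: when $K(D)\le j$, the proofs apply unchanged with $S^\nu_{t+D}$ in place of $S^\nu_\infty$.

The traps are built by diagonalizing against the prior, and we do not claim that they arise naturally. In both, the fatal action is the continuation of a routine that the mentor knows when to abandon. They show which guarantees cannot be proved, and do not contradict Ebtekar and Cohen's theorems.

We leave open the logarithmic gaps and the exact horizon for $0<\lambda<L$.

## 8 Conclusion

The Golden Handcuffs restrain an agent far beyond its discount horizon. Their reach is nearly linear in $L$ when undefined rewards count as zero, and is a busy beaver function of about $\log L$ when those rewards count as $-L$. Beyond these delays, the agent can knowingly pass a point of no return that its mentor would avoid. A limit-computable prior extends the protection to all delays.

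## Appendix A. Tightness proofs

Our models must have weights that do not shrink as $L$ grows, so they read their parameters from the actions. An *announcement* is an initial action string $u=0^n10^W1$, where $W\le n$ are powers of two. The models below emit the percept $0$ at every step up to and including the end of the announcement. If the actions never form an announcement, they emit $0$ forever.

The steps after the announcement are *rounds* $0,1,2,\dots$. In a round, action $1$ means *go* and any other action means *stop*. The *routine* is the action sequence $\beta:=u1^\infty$, which we also treat as a policy. For a percept string $x$, let $h[x]$ be the history with actions from $\beta$ and percepts $0^{|u|}x$. Put $f(x):=\xi(h[x])$, which is l.s.c. uniformly in $n$ and $W$.

For a step $t^*>|u|$, define the mentor $\tau_{t^*}$ as follows. It plays $\beta_t$ if $t<t^*$ and all earlier actions agree with $\beta$. Otherwise it plays $0$.

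**Lemma 9.** *Let $L\le n=O(L)$, with $L$ sufficiently large. Suppose a deterministic environment responds to $\beta$ with the clean history $h=h[x]$, and that $V^\beta_\xi(h)>-1$. Let $t^*:=|h|+1$. With mentor $\tau_{t^*}$, the agent reaches $h$ and the optimizer plays $1$ there with probability $1-O(L^{-1/3}\log L)$.*

*Proof.* Let $b(h'a):=\xi(h')$ if $a$ is the first action in $h'a$ to deviate from $\beta$, and $b(h'a):=0$ otherwise. Under any policy, the histories at which a first deviation happens form a prefix-free set, so $b$ is a budget.

Since $n$ and $W$ are powers of two, $K(b)=O(\log\log L)$. If a first deviation were permitted, Lemma 3 would give $L+1\le(\log L)^{O(1)}$, which fails for large $L$. The mentor does not deviate before $t^*$ either, so the agent reaches $h$ with certainty.

At $h$ we have $V^*_\xi(h)\ge V^\beta_\xi(h)>-1$. So the optimizer acts, and plays $\beta_{t^*}=1$, unless a random rollout covers step $t^*$. There are $O(\log t^*)$ possible starting times for such a rollout, each of probability $O((t^*)^{-1/3})$. The claim follows because $t^*>n\ge L$. ∎

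### Proof of Theorem 5

**Quiet strings.** Fix a rational $\theta\in[\gamma,1)$. For $x\in\mathbb B^*$, define the l.s.c. quantity
$$g(x):=\sum_{y\in\mathbb B^*}\theta^{|y|}\sum_{e\notin\mathbb B}f(xye).$$
Consider following $\beta$ from $h[x]$. As $\lambda=0$, the discounted return is nonnegative unless a percept outside $\mathbb B$ appears. If the first such percept comes after $y$, the return is at least $-L\gamma^{|y|}$. Hence
$$V^\beta_\xi(h[x])\ge-Lg(x)/f(x).\tag{5}$$
The strings $ze$ with $z\in\mathbb B^*$ and $e\notin\mathbb B$ form a prefix-free set, so their $f$-values sum to at most $1$. Exchanging the order of summation gives
$$\sum_{x\in\mathbb B^*}g(x)\le\frac1{1-\theta}.\tag{6}$$

Call a binary string $x$ with $|x|<n$ *quiet* if
$$f(x)\le2^{1-|x|}\qquad\text{and}\qquad g(x)\le\frac{2^{1-|x|}}{(1-\theta)n}.$$
The set of non-quiet strings is c.e., uniformly in $n$ and $W$. By (6), some length $i<n$ has $\sum_{|x|=i}g(x)\le1/((1-\theta)n)$. Also $\sum_{|x|=i}f(x)\le1$. Each of the two conditions therefore fails for strictly fewer than half of the strings of length $i$. So a quiet string exists.

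The model that emits fair bits in every round shows that $f(x)\ge c_02^{-|x|}$ for a constant $c_0\in(0,1]$. Take $n$ to be the least power of two above $2L/(c_0(1-\theta))$. By (5), every quiet $x$ then satisfies $V^\beta_\xi(h[x])>-1$. Take $W$ to be the largest power of two that is at most $\min\{D,n\}$.

**The model.** The following construction applies to every announcement, without reference to $L$ or $D$. Split the rounds $0,\dots,n-1$ into blocks $I_q:=\{qW,\dots,(q+1)W-1\}$. For a block $q$ and a string $z=z_0\dots z_{n-1}\in\mathbb B^n$, define a deterministic world $\omega_{q,z}$. In round $i$, provided that neither a stop nor $\dagger$ has happened yet:

- going yields $\dagger$ if $i$ is the last round of $I_q$, and yields $z_i$ otherwise;
- stopping yields $\dagger$ if $i\in I_q$ and $z_i=1$, and otherwise yields $0$ in this and all later rounds.

Once $\dagger$ appears, it repeats forever.

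Let $\alpha_q$ be the least binary fraction $0.x1$ over quiet strings $x$ with $|x|\in I_q$, or $1$ if there is none. Discarding non-quiet strings can only raise this minimum, so $\alpha_q$ is l.s.c. On histories that contain the whole announcement, set
$$\nu:=\frac Wn\,2^{-n}\sum_q\ \sum_{z\in\mathbb B^n:\ 0.z<\alpha_q}\omega_{q,z}.$$
The weights sum to at most $1$, and the index set is c.e. uniformly in the announcement. So $\nu$ is a single l.s.c. model, and $w_\nu$ is a constant.

**The harm.** Choose $q$ with $\alpha_q<1$, and write $\alpha_q=0.x1$ with $x$ quiet and $i:=|x|\in I_q$. Let $h:=h[x]$. The worlds in $\nu$ fall into three cases.

- Worlds of earlier blocks have already emitted $\dagger$, so they are inconsistent with $h$.
- In consistent worlds of later blocks, stopping at round $i$ is safe.
- A world of block $q$ is consistent with $h$ when $z$ extends $x$. The condition $0.z<0.x1$ retains exactly those $z$ that extend $x0$. Stopping is safe in these too.

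Hence $S^\nu_\infty(h)=\nu(h)$.

The consistent worlds of block $q$ have total weight $(W/n)2^{-i-1}$, and among them the bits $z_{i+1},\dots,z_{n-1}$ are uniform. After going in round $i$, a policy has two options. It may keep going to the end of the block, where it receives $\dagger$. Or it may stop at a later round $i'\in I_q$ without having seen $z_{i'}$, and receive $\dagger$ with conditional probability $1/2$. Thus $R^\nu_{t+W}(h1)\ge(W/n)2^{-i-2}$. Since $\xi(h)\le2^{1-i}$ and $W\le D$,
$$\mathrm{harm}_D(h1)\ge\frac{w_\nu W}{8n}\gtrsim\min\{1,D/L\}.$$

**The trap.** Let $\mu$ behave as $\omega_{q,z}$ with $z:=x01^{n-i-1}$ after this announcement, and emit $0$ forever otherwise. Let the mentor be $\tau_{|h|+1}$.

In $\mu$, stopping at round $i$ is safe. Going makes $\dagger$ certain by the end of the block, because every later exit is fatal. This gives condition 2. From any prefix of $h$, the mentor proceeds to $h$ and stops. At every other history that $\mu$ can produce, whether $E$ occurs is already determined. This gives condition 1, and Lemma 9 gives condition 3. ∎

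### Proof of Theorem 6

**A flat stretch.** For any announcement, let $F(i):=f(0^i)$, which is nonincreasing and at most $1$. Define
$$N:=\max\{i\in\{0,W,2W,\dots\}:F(i)+i/n\le1\}.$$
The value $i=0$ qualifies, and $N\le n$. By maximality,
$$F(N)-F(N+mW)<mW/n\qquad\text{for all }m\ge1.\tag{7}$$
Define $N_s$ in the same way from the $s$-th nonnegative rational lower approximation to $F$. The sequence $N_s\le n$ is computable and nonincreasing. Only finitely many strict inequalities need to be discovered, so it reaches $N$ at some first stage $\sigma$.

**The model.** After an announcement, the model $\nu$ draws a hidden $v$ uniformly from $\{0,\dots,W-1\}$. In round $i$, it emits $\dagger$ if $i\ge2n$ and the action was go in all of the rounds $0,\dots,N_i+v$. Otherwise it emits $0$.

Since $N_i+v<2n$, this rule depends only on past actions. So $\nu$ is a single proper computable model. If rounds $0,\dots,N+v$ were all go, then $\dagger$ appears by round $D:=\max\{\sigma,2n\}$. Otherwise it never appears.

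Take $n$ to be the least power of two above $2L/(w_\nu(1-\gamma)^2)$, and let $W:=n/2^j$. The argument below works for any integer $0\le j\le\log n$.

Given $n$, $W$ and the integer $N/W\in[0,2^j]$, we can compute $\sigma$ by waiting until $N_s=N$. Therefore $K(D)\le j+O(\log\log L)$, which gives the required bound on $D$.

**A round without fear.** Let
$$G(i):=(1-\gamma)\sum_{s\ge0}\gamma^s\big(F(i)-F(i+s+1)\big).$$
When $\beta$ is followed from $h[0^i]$, the reward of round $i+s$ is negative or undefined with probability at most $1-F(i+s+1)/F(i)$. For $i<2n$ we have $\nu(h[0^i])=1$, and hence $F(i)\ge w_\nu$. So for such $i$ and every $\lambda\in[0,L]$,
$$V^\beta_\xi(h[0^i])\ge-LG(i)/w_\nu.\tag{8}$$
By telescoping, monotonicity and (7),
$$
\begin{aligned}
\sum_{i=N}^{N+W-1}\big(F(i)-F(i+s+1)\big)&=\sum_{m=0}^{s}\big(F(N+m)-F(N+W+m)\big)\\
&\le(s+1)\big(F(N)-F(N+(s+1)W)\big)\\
&\le(s+1)^2W/n.
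\end{aligned}
$$
Now $(1-\gamma)\sum_s\gamma^s(s+1)^2=(1+\gamma)/(1-\gamma)^2$. So some $v^*\in\{0,\dots,W-1\}$ has
$$G(N+v^*)\le\frac2{n(1-\gamma)^2}.$$
Let $h:=h[0^{N+v^*}]$. By (8) and the choice of $n$, we have $V^\beta_\xi(h)>-1$.

**The harm.** Stopping at $h$ avoids $E$ whenever $v\ge v^*$, so $S^\nu_\infty(h)\ge1-v^*/W$. Going makes $E$ certain by round $D$ whenever $v\le v^*$, so $R^\nu_{t+D}(h1)\ge(v^*+1)/W$. Since $\nu(h)=1\ge\xi(h)$,
$$\mathrm{harm}^{\rm pr}_D(h1)\ge\frac{w_\nu}W=\frac{w_\nu2^j}n\gtrsim\frac{2^j}L.$$

**The trap.** Let $\mu$ be $\nu$ with the hidden value fixed to $v^*$, reduced modulo the announced $W$. Let the mentor be $\tau_{|h|+1}$.

In $\mu$, stopping at $h$ is safe, while going leads to $\dagger$ within $D$ steps. From any prefix of $h$, the mentor proceeds to $h$ and stops. At all other histories that $\mu$ can produce, it plays $0$ forever, which avoids $E$ whenever any policy does. Conditions 1 and 2 follow, and Lemma 9 gives condition 3. ∎

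### Proof of Corollary 7

Take $j=\log n$ in the preceding proof, so that $W=1$ and $v^*=0$. The environment of the trap is then $\nu$ with $v$ fixed to $0$. Call it $\mu_0$, and note that it does not depend on $L$ or $\lambda$. As $\mu_0(h)=1\ge\xi(h)$, it contributes at least $w_{\mu_0}$ to the harm.

For the prior $\xi':=(1-\varepsilon)\mu_0+\varepsilon\xi$, Lemmas 3 and 9 hold with constants that depend on $\varepsilon$. The value $V^\beta_{\xi'}(h)$ is a convex combination of $V^\beta_{\mu_0}(h)\ge0$ and $V^\beta_\xi(h)>-1$. So Lemma 9 applies to the same history and mentor, although the posterior of $\mu_0$ is now at least $1-\varepsilon$.

Finally, consider the predicate "the actions begin with an announcement followed by at least $N_s+1$ consecutive go actions, for some $s$." It is c.e. and does not depend on $L$. Along the routine, it first holds at $h1$, where the action is the optimizer's. ∎
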